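# Positive realisations of Lur'e systems and the reach of linear dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piengeon and Guiver derive incremental stability of positive Lur'e systems from a linear dissipativity inequality. We ask which Lur'e systems, with no sign structure, are reproduced exactly by a positive Lur'e system of some finite dimension which satisfies this inequality. Throughout, the nonlinearity is globally Lipschitz and the forcing acts on every state variable. If the nonlinearity has a uniformly continuous derivative and differs from a linear map by a bounded function, then incremental exponential stability is necessary and sufficient. In contrast, a discontinuity of the derivative imposes a lower bound on the comparison system of every realisation, even a time-varying one. The bound is sharp for scalar nonlinearities whose extreme slopes meet at a point or at infinity, such as saturation, ReLU and softplus. For these, a suitable realisation exists precisely when an $L^1$ small-gain condition holds, and we compute the infimum of the gains which can be certified.

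## 1 Introduction

This paper concerns the forced Lur'e system
$$\dot x=F(x)+w,\qquad F(x):=Ax+Bf(Cx),\tag{1.1}$$
where $x$ and $w$ take values in $\mathbb R^n$, the matrices have entries of any sign, and $f$ is globally Lipschitz. We compare it with four-block systems
$$\dot z=\tilde Az+\tilde B_1\tilde f(t,\tilde C_1z)+\tilde Bw,\qquad y=\tilde Cz,\tag{1.2}$$
whose linear part is positive and whose nonlinearity has a componentwise Lipschitz bound $\Delta$.

Building on [12], Piengeon and Guiver [19] study (1.2) through the Metzler matrix $M=\tilde A+\tilde B_1\Delta\tilde C_1$. A linear inequality for $M$, their hypothesis (H1), yields incremental exponential input-to-state stability. A second, (H2), yields an incremental $L^1$ gain. Positivity appears to be a strong restriction. However, $\tilde f$ may take either sign, and so every system (1.1) can be written in the form (1.2), in many ways and in many dimensions. We therefore ask:

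*Which systems (1.1) have a realisation (1.2) satisfying (H1), and which gains can then be certified by (H2)?*

This is a converse problem for vector Lyapunov functions with a linear comparison system [1], and a nonlinear relative of the positive realisation problem [2]. For linear systems, stability is the only obstacle to such representations. Stable systems have stable internally positive representations [6], and become cooperative in suitable time-varying coordinates [17].

For nonlinear systems, the closest result known to us is that of Molchanov and Pyatnitskiy [18]. It provides redundant coordinates in which each matrix of a stable linear inclusion is diagonally dominant. The dominating Metzler matrix there varies from one member of the inclusion to another, whereas (H1) requires a single one. The same distinction applies to contraction in the one- and infinity-norms [15]. Converse theorems with separable metrics [14, 16] assume monotonicity, the Koopman embedding in [22, Theorem 2] concerns autonomous systems, and fading memory models [4] are approximate.

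We find that the answer depends on the regularity of $f$.

- Suppose that $Df$ is uniformly continuous and $f$ differs from a linear map by a bounded function. Then a realisation satisfying (H1) exists if, and only if, (1.1) is incrementally exponentially stable, and the loss in decay rate is arbitrarily small (Theorem 4.1). Both examples in [19] use such nonlinearities.
- Any two limiting Jacobians of $F$ at the same point give a lower bound for $\tilde Ce^{tM}\tilde B$ which holds for every realisation (Theorem 5.1).
- For scalar $f$ whose extreme slopes meet at a point or at infinity, this bound gives the exact existence threshold and the infimal gain (Theorem 6.1).
- Among scalar $f$ with regular, asymptotically linear tails, the converse theorem holds for all linear parts precisely when $f$ is $C^1$ and its two asymptotic slopes agree (Corollary 6.2).

The threshold in Theorem 6.1 is the classical $L^1$ small-gain condition [11]. Conditions of this kind are known to be necessary for robustness to time-varying dynamic perturbations [10]. Here the nonlinearity is a single fixed function, and the system may well be stable beyond the threshold.

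Sections 2 and 3 contain preliminaries and definitions. The converse theorem is proved in Section 4 and the lower bound in Section 5. Section 6 treats scalar nonlinearities, and is followed by an example and a summary. Three routine proofs are deferred to the Appendix.

## 2 Preliminaries

### 2.1 Notation

Inequalities between vectors or matrices, and the modulus $|\cdot|$, are componentwise. We write $p\gg0$ if every component of $p$ is positive, $\mathbf 1$ for the vector of ones, and $\rho$ for the spectral radius. A square matrix is Metzler if its off-diagonal entries are nonnegative. Norms are Euclidean unless stated otherwise, and matrix norms are induced. Forcing terms are locally integrable.

### 2.2 Metzler matrices and Lipschitz maps

We use the following known facts.

**(F1)** If $M$ is Metzler, then $e^{tM}\ge0$ for $t\ge0$. If $M$ is also Hurwitz, then $(-M)^{-1}=\int_0^\infty e^{tM}dt\ge0$.

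**(F2)** If $A$ is Metzler and Hurwitz, and $B,\Delta\ge0$, then $A+B\Delta$ is Hurwitz if, and only if, $\rho(\Delta(-A)^{-1}B)<1$; see [19, Lemma 3.1].

**(F3)** Lipschitz maps between Euclidean spaces are differentiable almost everywhere. If maps with a common Lipschitz constant converge locally uniformly, then each minor of their derivatives converges weak\* in $L^\infty$ to the corresponding minor for the limit; see [9, Chapter 8].

**(F4)** If $H$ is Lipschitz and $\operatorname{rank}DH\le d$ almost everywhere, then the same holds for $H\circ\iota$, for every affine map $\iota$.

To see (F4), note that by Fubini's theorem it holds for $H(\iota(\cdot)+a)$ for almost every $a$. Now let $a\to0$ and use (F3).

## 3 Positive realisations

Following [19], we impose two assumptions on (1.2), whose state dimension $N$ is finite but arbitrary.

**(A1)** $\tilde A$ is Metzler and $\tilde B_1,\tilde B,\tilde C_1,\tilde C\ge0$.

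**(A2)** $\tilde f$ is measurable in $t$, $\tilde f(\cdot,0)$ is essentially bounded, and there is a matrix $\Delta\geq 0$ such that, for almost all $t$,
$$|\tilde f(t,\eta)-\tilde f(t,\eta')|\le\Delta|\eta-\eta'|\quad\forall\,\eta,\eta'.$$

As in [19], no sign is imposed on $\tilde f$. We call (1.2), together with a fixed initial state $z^0$, a *positive realisation* of (1.1) if (A1) and (A2) hold and, for every $w$, the output $y$ is the solution of (1.1) with $x(0)=0$.

With $M:=\tilde A+\tilde B_1\Delta\tilde C_1$ and given weights $r,q\in\mathbb R^n_+$, the hypotheses of [19] are as follows.

**(H1)** There exist $\xi>0$ and $p\gg0$ with $p^\top M\le-\xi p^\top$.

**(H2)** There exist $\xi>0$ and $p\gg0$ with $p^\top(M+\xi I)+q^\top\tilde C\le0$ and $p^\top\tilde B\le r^\top$.

Hypothesis (H2) implies (H1), which implies that $M$ is Hurwitz. If $\xi>0$ and $M+\xi I$ is Hurwitz, then (H1) holds with $p^\top=\mathbf 1^\top(-M-\xi I)^{-1}$. Since (H1) does not involve the forcing matrix, it always gives stability under forcing of every state. This is why we pose the converse problem for (1.1).

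System (1.1) is *incrementally exponentially stable with rate* $\mu>0$ if there is $K$ such that any two solutions with the same forcing satisfy
$$\|x_a(t)-x_b(t)\|\le Ke^{-\mu t}\|x_a(0)-x_b(0)\|\quad\forall\,t\ge0.$$
A state of (1.2) is *admissible at time* $t_0$ if, for every $w$, the solution starting there at time $t_0$ has an output which solves (1.1) on $[t_0,\infty)$. The next lemma is proved in the Appendix.

**Lemma 3.1.** *Let (1.2) be a positive realisation of (1.1).*

*(i) Solutions of (1.2) with the same forcing satisfy $|z_a(t)-z_b(t)|\le e^{(t-t_0)M}|z_a(t_0)-z_b(t_0)|$ for $t\ge t_0$.*

*(ii) $\tilde C\tilde B=I$. Admissibility is preserved along solutions, and under addition of vectors in $\operatorname{im}\tilde B$.*

*(iii) If (H1) holds, then (1.1) is incrementally exponentially stable with rate $\xi$.*

The realisations which we construct have the form $\dot z=-\Lambda z+\Psi(z)+\tilde Bw$, where $\Lambda$ is diagonal and $\Psi$ is globally Lipschitz with componentwise bound $\Delta$. Thus $M=\Delta-\Lambda$. They are cascades: the equation for each block of states involves only that block, earlier blocks and $w$. Hence $M$ may be taken block triangular.

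Call a block *$\xi$-stable* if the corresponding diagonal block of $M+\xi I$ is Hurwitz. If every block is $\xi$-stable, then $M+\xi I$ is Hurwitz, however large the Lipschitz constants between blocks may be. We use three kinds of block.

**(B1) Lags.** Let $\dot z_0=-\lambda z_0+\Psi_0$ in $\mathbb R^n$, where $\Psi_0$ has Lipschitz bound $L_0\mathbf 1\mathbf 1^\top$ in $z_0$. This block is $\xi$-stable if $\lambda>\xi+nL_0$.

**(B2) Chains.** Let $\lambda>\xi\ge0$ and
$$\dot\zeta_0=-\lambda\zeta_0+u,\qquad\dot\zeta_i=\lambda(\zeta_{i-1}-\zeta_i),\quad1\le i\le m,\tag{3.1}$$
where $u$ has componentwise Lipschitz bound $D_i$ in $\zeta_i$. By (F2), this block is $\xi$-stable if
$$\rho\Big(\sum_{i=0}^m\omega_iD_i\Big)<1,\qquad\omega_i:=\frac{\lambda^i}{(\lambda-\xi)^{i+1}}.\tag{3.2}$$

**(B3) Readouts.** Suppose that a globally Lipschitz function $X$ of the earlier blocks equals $x$ along the solution, for every $w$. Append
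$$\dot y=-\nu y+\nu X+F(X)+w,\qquad y(0)=0.$$
Then $\frac{d}{dt}(y-x)=-\nu(y-x)$, so $y=x$. This block is $\xi$-stable for $\nu>\xi$, and it makes $\tilde C$ a coordinate projection.

## 4 A converse theorem

**Theorem 4.1.** *Assume that $f$ is $C^1$, that $Df$ is bounded and uniformly continuous, and that $f$ differs from a linear map by a bounded function. Then (1.1) has a positive realisation satisfying (H1) if, and only if, it is incrementally exponentially stable. If it is so with rate $\mu$, then for every $\xi\in(0,\mu)$ there is a time-invariant positive realisation with $M+\xi I$ Hurwitz.*

The idea is to approximate $x$ by a cascade, and to store the error in coordinates which depend on the past of the Jacobian.

Assume the hypotheses of the theorem, and stability with rate $\mu$. Write $F(x)=A_0x+\phi(x)$ with $\phi$ bounded, and let $\mathcal J$ be the closed convex hull of $DF(\mathbb R^n)$. The following standard construction (cf. [18]) is recalled in the Appendix.

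**Lemma 4.2.** *We have $A_0\in\mathcal J$. Moreover, there is a norm on $\mathbb R^n$ in which the transition matrix of $\dot e=J(t)e$ satisfies $\|\Phi(t,s)\|\le e^{-\mu(t-s)}$, for all $t\ge s$ and all continuous $\mathcal J$-valued $J$.*

We use this norm for the rest of the section, and set $L:=\max_{J\in\mathcal J}\|J\|$. Given $\lambda>0$, $m\ge1$ and a continuous function $J:\mathbb R_+\to\mathcal J$, define $P_0:=I$ and
$$\dot P_i=(J-\lambda I)P_i+\lambda P_{i-1},\qquad P_i(0)=(I-J(0)/\lambda)^{-i},\quad i\ge1.\tag{4.1}$$
Define also
$$R_0:=\lambda(P_1-I)-J,\qquad R_i:=\lambda(P_{i+1}-2P_i+P_{i-1})\quad(0<i<m),\qquad R_m:=\lambda(P_{m-1}-2P_m).$$
For any solution of (3.1), differentiation shows that $e:=\sum_{i=0}^mP_i\zeta_i$ satisfies
$$\dot e=Je+u+\sum_{i=0}^mR_i\zeta_i.\tag{4.2}$$
The last sum can be cancelled by feedback through $u$. The next lemma shows that this feedback has small gain.

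**Lemma 4.3.** *Let $0<\xi<\mu$ and $\varepsilon_0>0$. For every sufficiently large $\lambda$, there are $m$ and constants $\sigma_0,\dots,\sigma_m$, all independent of $J$, such that*
$$\|P_i(t)\|\le1,\qquad\|R_i(t)\|\le\sigma_i\quad\forall\,t\ge0,\qquad\text{and}\qquad\sum_{i=0}^m\omega_i\sigma_i<\varepsilon_0.$$

*Proof.* Put $J(t):=J(0)$ for $t<0$. Let $\pi_i(s):=e^{-s}s^i/i!$ and $\pi_{-1}:=0$. Variation of parameters and induction give
$$P_i(t)=\int_0^\infty\lambda\pi_{i-1}(\lambda s)\,\Phi(t,t-s)\,ds,\quad i\ge1,$$
so that $\|P_i\|\le(\lambda/(\lambda+\mu))^i$. We have $\pi_i'=\pi_{i-1}-\pi_i$ and $\partial_s\Phi(t,t-s)=\Phi(t,t-s)J(t-s)$. Integration by parts therefore yields
$$\lambda(P_{i+1}-P_i)(t)=\int_0^\infty\lambda\pi_i(\lambda s)\,\Phi(t,t-s)J(t-s)\,ds,\quad i\ge0.$$
Hence we may take
$$\sigma_i:=L\int_0^\infty\lambda\,|\pi_i-\pi_{i-1}|(\lambda s)\,e^{-\mu s}ds,$$
increased by $L$ when $i=0$, and by $\lambda(\lambda/(\lambda+\mu))^{m+1}$ when $i=m$.

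Set $\kappa:=\lambda/(\lambda-\xi)$, so that $\omega_i=\kappa^{i+1}/\lambda$. As in Chernoff's lemma [7], the Cauchy–Schwarz inequality and the Poisson variance give
$$\sum_{i\ge0}\kappa^i|\pi_i-\pi_{i-1}|(s)=\sum_{i\ge0}\pi_i(s)\,\kappa^i\,|1-i/s|\le s^{-1/2}e^{s(\kappa^2-1)/2}.$$
Consequently,
$$\sum_{i=0}^m\omega_i\sigma_i\le\frac{\kappa L}{\lambda}+\kappa L\int_0^\infty\frac{e^{-(\mu-\lambda(\kappa^2-1)/2)s}}{\sqrt{\lambda s}}\,ds+\Big(\frac{\kappa\lambda}{\lambda+\mu}\Big)^{m+1}.$$
As $\lambda\to\infty$, we have $\lambda(\kappa^2-1)/2\to\xi<\mu$, so the first two terms tend to zero. Also $\kappa\lambda<\lambda+\mu$ for large $\lambda$, and then the third term is small for large $m$. ∎

*Proof of Theorem 4.1.* Necessity is Lemma 3.1(iii). We prove sufficiency in four steps.

**Step 1: constants.** Choose $\gamma\ge1$ such that every entry of any $n\times n$ matrix $Y$ has modulus at most $\gamma\|Y\|$. Choose $\lambda>\xi+n\gamma L$ and $m$ by Lemma 4.3, and then $\vartheta>0$, so that
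$$n\gamma\sum_i\omega_i\sigma_i<\tfrac12,\qquad n^2\gamma\vartheta\sum_i\omega_i<\tfrac12.\tag{4.3}$$
Since $DF$ is uniformly continuous, mollifying it gives a globally Lipschitz map $\hat J:\mathbb R^n\to\mathcal J$ and $\varepsilon>0$ such that
$$|DF(x+e)-\hat J(x)|\le\vartheta\mathbf 1\mathbf 1^\top\quad\forall\,x\in\mathbb R^n,\ e\in[-\varepsilon,\varepsilon]^n.$$
Thus $Q(x,e):=F(x+e)-F(x)-\hat J(x)e$ is bounded and Lipschitz on $\mathbb R^n\times[-\varepsilon,\varepsilon]^n$, with Lipschitz bound $\vartheta\mathbf 1\mathbf 1^\top$ in $e$.

**Step 2: an approximation.** For $J\equiv A_0$, the matrices $P_i$ and $R_i$ are constant. Take as first block a chain (3.1) with zero initial state and $u=w-\sum_iR_i\zeta_i$. It is linear, and it is $\xi$-stable by (3.2) and (4.3). By (4.2), a linear function $x_0$ of its state solves $\dot x_0=A_0x_0+w$ with $x_0(0)=0$.

Next append the lags
$$\dot x_i=F(x_i)+\lambda(x_{i-1}-x_i)+w,\qquad x_i(0)=0,\quad1\le i\le k,$$
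which are $\xi$-stable by (B1). The errors $e_i:=x-x_i$ satisfy
$$\dot e_0=A_0e_0+\phi(x),\qquad\dot e_i=(J_i(t)-\lambda I)e_i+\lambda e_{i-1},$$
where $J_i:=\int_0^1DF(x_i+se_i)\,ds\in\mathcal J$. Lemma 4.2 gives
$$\sup_{t\ge0}\|e_i(t)\|\le\Big(\frac{\lambda}{\lambda+\mu}\Big)^i\frac{\sup\|\phi\|}{\mu}.\tag{4.4}$$
Fix $k\geq 1$ so large that $e_k(t)\in[-\varepsilon,\varepsilon]^n$ for all $t$ and all $w$.

**Step 3: an exact correction.** Set
$$J(t):=\hat J(x_k(t)),\qquad v:=Q(x_k,e_k)-\lambda(x_{k-1}-x_k).$$
Then $\dot e_k=Je_k+v$. By (4.4), $v$ is bounded independently of $w$.

Let $P_i$ and $R_i$ now correspond to this $J$. Their initial values do not depend on $w$. Let $\zeta$ solve a second chain (3.1), with zero initial state and $u=v-\sum_iR_i\zeta_i$. By (4.2) and uniqueness of solutions,
$$e_k=\sum_iP_i\zeta_i.\tag{4.5}$$
On any interval $[0,T]$ we have $\sup\|\zeta_i\|\le\sup\|u\|/\lambda$. Since $\sum_i\sigma_i/\lambda<1/2$ by (4.3), it follows that $\sup\|u\|\le2\sup\|v\|$. So the components of all the $\zeta_i$ are bounded by a constant $Z$ independent of $w$.

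**Step 4: globally Lipschitz equations.** Let $[Y]_a$ denote $Y$ with each entry truncated to $[-a,a]$. Append the states $P_1,\dots,P_m$, governed by
$$\dot P_i=-\lambda P_i+\lambda P_{i-1}+\hat J(x_k)[P_i]_\gamma.$$
Then append the second chain, driven by
$$u=Q(x_k,[\hat e]_\varepsilon)-\lambda(x_{k-1}-x_k)-\sum_i[R_i]_{\gamma\sigma_i}[\zeta_i]_Z,\qquad\hat e:=\sum_i[P_i]_\gamma[\zeta_i]_Z.$$
Here each $R_i$ is a Lipschitz function of $x_k,P_1,\dots,P_m$. Every product has bounded Lipschitz factors, so the right-hand sides are globally Lipschitz.

No truncation is active along the functions of Step 3. By (4.5), those functions solve the present equations. By uniqueness, $x=x_k+\hat e$ for every $w$.

Each column of $P_i$ is a $\xi$-stable lag. In the chain we may take $D_i=\gamma(\sigma_i+n\vartheta)\mathbf 1\mathbf 1^\top$, and then (4.3) implies (3.2). A readout (B3) with $X=x_k+\hat e$ completes the realisation. ∎

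## 5 An obstruction at discontinuities of the derivative

We return to an arbitrary globally Lipschitz $F$. A *limiting Jacobian* at $x_*$ is a limit of matrices $DF(x_k)$, where the $x_k$ are points of differentiability converging to $x_*$.

**Theorem 5.1.** *Let $J_+$ and $J_-$ be limiting Jacobians of $F$ at the same point. Put $A_c:=(J_++J_-)/2$ and $D:=(J_+-J_-)/2$. Every positive realisation of (1.1) satisfies, for all $t>0$,*
$$\tilde Ce^{tM}\tilde B\ \ge\ |e^{tA_c}|+\sum_{\ell\ge1}\int_{0<t_1<\dots<t_\ell<t}\big|e^{(t-t_\ell)A_c}De^{(t_\ell-t_{\ell-1})A_c}\cdots De^{t_1A_c}\big|\,dt_1\cdots dt_\ell.\tag{5.1}$$

The realisation in Section 4 works by remembering which Jacobians have acted. To prove Theorem 5.1, we show that no finite-dimensional Lipschitz system can use such memory to separate $J_+$ from $J_-$. The precise statement is that both matrices lift to linear maps between the *same* subspaces.

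**Proposition 5.2.** *In the setting of Theorem 5.1, let $h>0$. There are subspaces $V_0,V_1,\dots$ of $\mathbb R^N$ containing $\operatorname{im}\tilde B$, and linear maps $T_j^\pm:V_j\to V_{j+1}$, such that*
$$\tilde CT_j^\pm\zeta=e^{hJ_\pm}\tilde C\zeta,\qquad|T_j^\pm\zeta|\le e^{hM}|\zeta|\qquad\forall\,\zeta\in V_j.$$

Obtaining linear maps by differentiating Lipschitz ones is a familiar device [3, Chapter 7]. The difficulty here is that the admissible states need not form a manifold. The following lemma supplies the required continuity of tangent spaces. Its proof combines the homotopy formula for currents [13, §4.1.9] with an argument of Reshetnyak [20].

**Lemma 5.3.** *Let $G:\mathbb R^d\times\mathbb R^l\to\mathbb R^N$ be Lipschitz, with $\operatorname{rank}DG\le d$ almost everywhere. Let $S\subset\mathbb R^d$ be compact and $c_0>0$. Assume that each $G_\theta:=G(\cdot,\theta)$ is injective on $S$, and that $\|DG_\theta(a)v\|\ge c_0\|v\|$ for almost all $a\in S$ and all $v$. Let $\Pi_\theta(a)$ be the orthogonal projection onto $\operatorname{im}DG_\theta(a)$. Then $\theta\mapsto\Pi_\theta$ is continuous into $L^1(S)$.*

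*Proof.* Fix $\theta_*$ and put $\tau_\theta:=\partial_1G_\theta\wedge\dots\wedge\partial_dG_\theta$. For $\chi\in L^1(\mathbb R^d)$, let $\nu_\theta^\chi$ be the image under $G_\theta$ of the vector measure $\chi\tau_\theta\,da$. Its total variation is at most a constant times $\|\chi\|_{L^1}$, uniformly in $\theta$.

Let $\chi$ be a smooth function on $\mathbb R^d$ and $\omega$ a smooth $d$-form on $\mathbb R^N$, both compactly supported. With $\mathcal G(s,a):=G(a,\theta_*+s(\theta-\theta_*))$, Stokes' theorem gives
$$\int\chi\,G_\theta^*\omega-\int\chi\,G_{\theta_*}^*\omega=\int_{[0,1]\times\mathbb R^d}\big(d\chi\wedge\mathcal G^*\omega+\chi\,\mathcal G^*d\omega\big).$$
This identity extends from smooth to Lipschitz maps by mollification and (F3). By (F4), $\mathcal G^*d\omega=0$ almost everywhere. Every term of $d\chi\wedge\mathcal G^*\omega$ contains a factor $\partial_s\mathcal G$. Hence the right-hand side is bounded in modulus by a constant times
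$$\|\theta-\theta_*\|\,\|\nabla\chi\|_{L^1}\sup\|\omega\|.$$
Thus $\nu^\chi_\theta\to\nu^\chi_{\theta_*}$ in total variation as $\theta\to\theta_*$. By density, this holds for every $\chi\in L^1$.

Take $\chi$ to be the indicator function of $S$. By injectivity, $\nu_\theta^\chi$ has total variation $\int_S\|\tau_\theta\|$. Therefore $\int_S\|\tau_\theta\|\to\int_S\|\tau_{\theta_*}\|$. Moreover, $\tau_\theta\to\tau_{\theta_*}$ weak\* by (F3). Writing $\hat\tau:=\tau/\|\tau\|$, we obtain
$$\frac{c_0^d}{2}\int_S\|\hat\tau_\theta-\hat\tau_{\theta_*}\|^2\le\int_S\big(\|\tau_\theta\|-\langle\tau_\theta,\hat\tau_{\theta_*}\rangle\big)\to0.$$
The claim follows, since $\Pi_\theta$ is a bounded, uniformly continuous function of $\hat\tau_\theta$. ∎

*Proof of Proposition 5.2.* Let $x_*$ be the given point.

**Step 1: families of admissible states.** For constant forcing $w\in\mathbb R^n$, let $\psi_w$ be the time-$h$ map of (1.1). Let $\varphi_{j,w}$ be the transition map of (1.2) from time $jh$ to time $(j+1)h$. Both are Lipschitz jointly in the state and $w$. The inverses $\varphi_{j,w}^{-1}$ are Lipschitz uniformly in $w$, by Gronwall's inequality in reverse time.

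Write $\theta=(x,w)\in\mathbb R^{2n}$. Define Lipschitz maps $H_j:\mathbb R^{2nj}\to\mathbb R^N$ by $H_0:=z^0$ and
$$H_{j+1}(a,\theta):=\varphi_{j,w}\big(H_j(a)+\tilde Bx\big)-\tilde B\psi_w(x).$$
By Lemma 3.1(ii) and induction, $H_j(a)$ is admissible at time $jh$, and $\tilde CH_j=0$.

**Step 2: maximal rank.** Let $d\le N$ be the largest integer such that some $DH_{j_0}$ has rank $d$ on a set of positive measure. By Fubini's theorem, we may fix all but $d$ arguments of $H_{j_0}$ so that the resulting map $K_{j_0}:\mathbb R^d\to\mathbb R^N$ has injective derivative on a set of positive measure.

That set is covered by the closed sets
$$\{a:\ \|K_{j_0}(a')-K_{j_0}(a)\|\ge\|a'-a\|/i\ \text{ whenever }\|a'-a\|\le1/i\},\quad i\in\mathbb N.$$
For some $i$, the $i$-th set contains a compact set $S$ of positive measure and diameter at most $1/i$.

Put $\theta_*:=(x_*,-F(x_*))$. For $j\ge j_0$, define recursively
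$$G_j(a,\theta):=\varphi_{j,w}\big(K_j(a)+\tilde Bx\big)-\tilde B\psi_w(x),\qquad K_{j+1}:=G_j(\cdot,\theta_*).\tag{5.2}$$
Each $G_j$ is the restriction of $H_{j+1}$ to an affine subspace. By (F4) and the maximality of $d$, we have $\operatorname{rank}DG_j\le d$ almost everywhere. Furthermore,
$$\|G_j(a',\theta)-G_j(a,\theta)\|\ge c_j\|K_{j_0}(a')-K_{j_0}(a)\|,$$
with $c_j>0$ independent of $\theta$. Hence Lemma 5.3 applies to $G_j$ and $S$. (If $d=0$, regard $S$ as a point of mass one. The projections $\Pi_\theta$ then vanish.)

**Step 3: differentiation.** For almost all $a\in S$, put
$$V_j(a):=\operatorname{im}DK_j(a)\oplus\operatorname{im}\tilde B.$$
The sum is direct because $\tilde CK_j=0$ and $\tilde C\tilde B=I$.

Fix $j\ge j_0$. For almost all $(a,\theta)$ with $a\in S$, define a linear map $T=T(a,\theta)$ on $V_j(a)$ by
$$T\big(DK_j(a)v+\tilde Bv'\big):=D_aG_j(a,\theta)v+D_xG_j(a,\theta)v'+\tilde BD\psi_w(x)v'.$$
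Taking difference quotients in (5.2), and using Lemma 3.1(i) and $\tilde CG_j=0$, we find that
$$|T\zeta|\le e^{hM}|\zeta|,\qquad\tilde CT\zeta=D\psi_w(x)\tilde C\zeta\qquad\forall\,\zeta\in V_j(a).\tag{5.3}$$
The matrix $D_aG_j$ already has the maximal rank $d$, so its image contains that of $D_xG_j$. Thus $(I-\tilde B\tilde C)T\zeta\in\operatorname{im}\Pi_\theta(a)$. Since $V_{j+1}(a)=\operatorname{im}\Pi_{\theta_*}(a)\oplus\operatorname{im}\tilde B$, it follows that
$$\operatorname{dist}\big(T\zeta,V_{j+1}(a)\big)\le\text{const}\cdot\|\Pi_\theta(a)-\Pi_{\theta_*}(a)\|\,\|\zeta\|.\tag{5.4}$$

**Step 4: averaging.** Let $x_k\to x_*$ with $DF(x_k)\to J_+$, and put $w_k:=-F(x_k)$. Then $x_k$ is an equilibrium for the forcing $w_k$, and $F$ is differentiable there. On the set $\{\|x-x_k\|\le s,\ \|w-w_k\|\le s^2\}$, Gronwall's inequality gives
$$\psi_w(x)=x_k+e^{hDF(x_k)}(x-x_k)+o(s)\quad\text{as }s\to0.$$
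By the divergence theorem, the mean of $D\psi_w(x)$ over this set tends to $e^{hDF(x_k)}$ as $s\to0$. We may therefore choose such sets $\Theta_k$, shrinking to $\theta_*$, over which the means converge to $e^{hJ_+}$.

Let $\bar T_k(a)$ be the mean of $T(a,\theta)$ over $\Theta_k$. By Lemma 5.3 and Fubini's theorem, the mean of $\|\Pi_\theta(a)-\Pi_{\theta_*}(a)\|$ over $\Theta_k$ tends to zero in $L^1(S)$. Along a subsequence, it tends to zero for almost every $a\in S$. For such $a$, take a limit point of the bounded sequence $\bar T_k(a)$ along this subsequence. By (5.3) and (5.4), it maps $V_j(a)$ into $V_{j+1}(a)$ and has the properties required of $T_j^+$.

The same argument applies to $J_-$. Only countably many null sets have been removed, so one point $a\in S$ serves for both signs and all $j\ge j_0$. Shifting the index by $j_0$ completes the proof. ∎

*Proof of Theorem 5.1.* Apply Proposition 5.2 with $h=t/m$, where $m\in\mathbb N$. Set
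$$S_j^0:=\tfrac12(T_j^++T_j^-),\quad S_j^1:=\tfrac12(T_j^+-T_j^-),\quad E_0:=\tfrac12(e^{hJ_+}+e^{hJ_-}),\quad E_1:=\tfrac12(e^{hJ_+}-e^{hJ_-}).$$
The scalar identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$ gives
$$|S_j^0\zeta|+|S_j^1\zeta|\le e^{hM}|\zeta|\quad\forall\,\zeta\in V_j.$$
Both vectors on the left lie in $V_{j+1}$, so the inequality may be iterated. (The same iteration underlies the Bell inequalities of [21].) We start from the columns of $\tilde B\ge0$, and use $\tilde C\ge0$ and $\tilde CS_j^i=E_i\tilde C$ on $V_j$. This yields
$$\sum_{i_1,\dots,i_m\in\{0,1\}}|E_{i_m}\cdots E_{i_1}|\le\tilde Ce^{tM}\tilde B.\tag{5.5}$$

Now $E_1=hD+O(h^2)$, and $E_0^{\,j}=e^{jhA_c}+O(h)$ uniformly for $j\le m$. For fixed $\ell$, the $\binom m\ell$ terms of (5.5) with exactly $\ell$ factors $E_1$ therefore form a Riemann sum for the $\ell$-th term of (5.1), up to an error $O(h)$. Keep the terms with $\ell\le\ell_0$, let $m\to\infty$, and then let $\ell_0\to\infty$. ∎

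## 6 Consequences for scalar nonlinearities

In this section $F(x)=Ax+bf(c^\top x)$, where $b,c\in\mathbb R^n$ are nonzero and $f:\mathbb R\to\mathbb R$ is globally Lipschitz.

For $\eta_*\in\mathbb R$, let $\partial f(\eta_*)$ be Clarke's generalised derivative [8], that is, the smallest interval containing all limits of $f'(\eta_k)$ with $\eta_k\to\eta_*$. If the limits $k_\pm:=\lim_{\eta\to\pm\infty}f(\eta)/\eta$ exist, let $\partial f(\infty)$ be the closed interval with endpoints $k_-$ and $k_+$.

### 6.1 The exact threshold and gain

Given an interval $[\alpha,\beta]$, put $\delta:=(\beta-\alpha)/2$ and $A_c:=A+\frac{\alpha+\beta}2bc^\top$. When $A_c$ is Hurwitz, define
$$\begin{pmatrix}\Gamma_{11}&\Gamma_{12}\\\Gamma_{21}&\Gamma_{22}\end{pmatrix}:=\int_0^\infty\left|\begin{pmatrix}c^\top\\I\end{pmatrix}e^{tA_c}\begin{pmatrix}b&I\end{pmatrix}\right|dt.$$
The relevant condition is
$$A_c\text{ is Hurwitz}\quad\text{and}\quad\delta\,\Gamma_{11}=\delta\int_0^\infty|c^\top e^{tA_c}b|\,dt<1.\tag{6.1}$$
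When it holds, we set
$$\Gamma:=\Gamma_{22}+\frac{\delta\,\Gamma_{21}\Gamma_{12}}{1-\delta\,\Gamma_{11}}.$$

**Theorem 6.1.** *Let $[\alpha,\beta]=\partial f(\eta_*)$ for some $\eta_*\in\mathbb R\cup\{\infty\}$, and let $r,q\in\mathbb R^n_+$.*

*(i) If (1.1) has a positive realisation satisfying (H1), then (6.1) holds. If that realisation satisfies (H2), then also $r^\top\ge q^\top\Gamma$.*

*(ii) Assume further that $\alpha\le f'\le\beta$ almost everywhere. Then (1.1) has a positive realisation satisfying (H1) if, and only if, (6.1) holds. In that case, a time-invariant positive realisation satisfying (H2) exists whenever $r^\top\gg q^\top\Gamma$.*

Statement (ii) covers saturation, dead zone, ReLU and leaky ReLU. With $\eta_*=\infty$, it also covers softplus. The formula for $\Gamma$ has the shape of that in [19, Lemma 3.2], with transfer function values replaced by $L^1$ norms of impulse responses at the centre of the slope interval.

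The case $\eta_*=\infty$ needs the following fact, proved in the Appendix.

**(F5)** If $(F(sx)-F(0))/s\to F_\infty(x)$ for all $x$ as $s\to\infty$, then each positive realisation of (1.1) yields one of $\dot x=F_\infty(x)+w$, with the same matrices and the same $\Delta$.

*Proof of Theorem 6.1.* (i) If $\eta_*=\infty$, then (F5) lets us replace $f$ by the function equal to $k_\pm\eta$ for $\pm\eta\ge0$, and $\eta_*$ by $0$. So assume that $\eta_*\in\mathbb R$.

The matrices $A_c\pm\delta bc^\top$ are limiting Jacobians at $\eta_*c/\|c\|^2$. With $D=\delta bc^\top$, the integrands in (5.1) factorise. Integrating (5.1) over $t>0$ gives
$$\tilde C(-M)^{-1}\tilde B\ge\Gamma_{22}+\sum_{\ell\ge1}\delta^\ell\,\Gamma_{11}^{\ell-1}\,\Gamma_{21}\Gamma_{12}.$$
The first term is finite, so $A_c$ is Hurwitz. Since $\Gamma_{21}\Gamma_{12}\ne0$, convergence of the series forces $\delta\Gamma_{11}<1$. The right-hand side then equals $\Gamma$.

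Under (H2), fact (F1) gives $p^\top\ge q^\top\tilde C(-M)^{-1}$. Hence $r^\top\ge p^\top\tilde B\ge q^\top\Gamma$.

(ii) Assume (6.1). The function $f_c(\eta):=f(\eta)-\frac{\alpha+\beta}2\eta$ has Lipschitz constant $\delta$. Put $\hat B:=(b\ \ I)$ and $P:=I+A_c/\lambda$. Take a chain (3.1) with values in $\mathbb R^{1+n}$, zero initial state, and
$$u=\begin{pmatrix}f_c(c^\top X)\\w+\lambda P^{m+1}\hat B\zeta_m\end{pmatrix},\qquad X:=\sum_{i=0}^mP^i\hat B\zeta_i.$$
Then
$$\dot X=A_cX+\hat Bu-\lambda P^{m+1}\hat B\zeta_m=F(X)+w,$$
so $X=x$. Define
$$U:=\frac1\lambda\sum_{i=0}^m|P^i\hat B|,\qquad W:=\frac1\lambda\sum_{i=0}^mD_i=\begin{pmatrix}\frac\delta\lambda\sum_{i=0}^m|c^\top P^i\hat B|\\|P^{m+1}\hat B|\end{pmatrix}.$$

In a quadratic Lyapunov norm for $A_c$, we have $\|P\|\le1-\varepsilon/\lambda$ for some $\varepsilon>0$ and all large $\lambda$. Also $P^{\lfloor\lambda t\rfloor}\to e^{tA_c}$. Let $m\to\infty$ and then $\lambda\to\infty$. By dominated convergence,
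$$U\to\begin{pmatrix}\Gamma_{21}&\Gamma_{22}\end{pmatrix},\qquad W\to\begin{pmatrix}\delta\Gamma_{11}&\delta\Gamma_{12}\\0&0\end{pmatrix}.$$
We may thus arrange that $\rho(W)<1$, and that $\Gamma':=U(I-W)^{-1}\binom0I$ is as close to $\Gamma$ as we wish.

Append a readout (B3). By (3.2) with $\xi=0$, the matrix $M$ is Hurwitz, so (H1) holds. Solving for the steady state of the comparison system gives
$$\tilde C(-M)^{-1}\tilde B=\Gamma'+\nu^{-1}\Big(I+\big(|A_c|+\delta|bc^\top|\big)\Gamma'\Big).$$
If $r^\top\gg q^\top\Gamma$, we can therefore choose $\lambda$, $m$ and $\nu$ such that $r^\top\gg q^\top\tilde C(-M)^{-1}\tilde B$. Then (H2) holds for small $\xi>0$, with $p^\top=(q^\top\tilde C+\xi\mathbf 1^\top)(-M-\xi I)^{-1}$. ∎

### 6.2 Nonlinearities for which the converse holds

**Corollary 6.2.** *Assume that there are $k_\pm\in\mathbb R$ and $\eta_0>0$ such that, on each half-line $\pm\eta\ge\eta_0$, the function $f(\eta)-k_\pm\eta$ is bounded and has a uniformly continuous derivative. The following are equivalent.*

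*(i) For all $n$, $A$, $b$ and $c$, incremental exponential stability of (1.1) implies that it has a positive realisation satisfying (H1).*

*(ii) $f$ is continuously differentiable and $k_+=k_-$.*

*Proof.* Theorem 4.1 shows that (ii) implies (i). If (ii) fails, then some $\partial f(\eta_*)=[\alpha,\beta]$ has $\delta>0$, because a Lipschitz function whose generalised derivative is everywhere a singleton is $C^1$ [8, §2.2]. Let $L_0>0$ be a Lipschitz constant for $f(\eta)-\frac{\alpha+\beta}2\eta$.

We use the known gap between $H^\infty$ and $L^1$ gains (cf. [5]). The transfer function $\mathbf G_0(s):=s/(s+1)^2$ has $H^\infty$ norm $1/2$, and its impulse response has $L^1$ norm $2/e$. Put
$$\mathbf G(s):=L_0^{-1}\sum_{i=1}^l\mathbf G_0(s/a^i).$$
As $a\to\infty$, the summands concentrate on disjoint scales of frequency and of time. Hence $\|\mathbf G\|_{H^\infty}\to1/(2L_0)$, while the $L^1$ norm of the impulse response tends to $2l/(eL_0)$.

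Choose $l>eL_0/(2\delta)$, and then $a$ large. Let $(A_c,b,c^\top)$ be a minimal realisation of $\mathbf G$, and put $A:=A_c-\frac{\alpha+\beta}2bc^\top$. Since $L_0\|\mathbf G\|_{H^\infty}<1$, the strict bounded real lemma gives a positive definite quadratic form which decays exponentially along differences of solutions. So (1.1) is incrementally exponentially stable. However, $\delta\Gamma_{11}>1$, and (i) fails by Theorem 6.1. ∎

## 7 Example

For $\varepsilon>0$, consider the damped oscillator
$$\dot x_1=-\varepsilon x_1+x_2-4f(x_1)+w_1,\qquad\dot x_2=-x_1-\varepsilon x_2+w_2,$$
where the slopes of $f$ have infimum $0$ and supremum $1$. The Euclidean distance between two solutions with the same forcing decays at rate $\varepsilon$. In the given coordinates, the least comparison matrix is $\left(\begin{smallmatrix}-\varepsilon&1\\1&-\varepsilon\end{smallmatrix}\right)$, so a direct application of [19] requires $\varepsilon>1$.

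Suppose first that $f(\eta)$ is $\tanh\eta$, $\eta/(1+|\eta|)$ or $(\eta+\sin\eta)/2$. By Theorem 4.1, a positive realisation satisfying (H1) exists for every $\varepsilon>0$.

Suppose instead that $f(\eta)$ is the unit saturation, $\max\{\eta,0\}$ or $\log(1+e^\eta)$. Then Theorem 6.1(ii) applies with $[\alpha,\beta]=[0,1]$. Here $c^\top e^{tA_c}b=-4(1-t)e^{-(1+\varepsilon)t}$, and so
$$\delta\Gamma_{11}=2\int_0^\infty|1-t|\,e^{-(1+\varepsilon)t}dt=\frac{2(\varepsilon+2e^{-1-\varepsilon})}{(1+\varepsilon)^2}.$$
This decreases strictly from $4/e$, and equals one at $\varepsilon_*\approx0.300$. A positive realisation satisfying (H1) exists precisely when $\varepsilon>\varepsilon_*$. For $0<\varepsilon\le\varepsilon_*$ there is none in any dimension, although the system is a Euclidean contraction.

## 8 Summary

We have studied how far the linear dissipativity method of [19] extends when a fully forced Lur'e system may be replaced by any finite-dimensional positive realisation. For bounded perturbations of linear maps with uniformly continuous derivative, it reaches every incrementally exponentially stable system. For scalar nonlinearities whose extreme slopes meet, it reaches exactly the systems satisfying (6.1), and the infimal certified gain is $\Gamma$.

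For several nonsmooth channels, or for a corner narrower than the full range of slopes, Theorem 5.1 gives a necessary condition, but we have not found the exact threshold. We have also not determined the least dimension of a realisation, or the infimal gain in the setting of Theorem 4.1.

## Appendix

*Proof of Lemma 3.1.* (i) Put $\zeta:=z_a-z_b$. Variation of parameters, (A1) and (A2) give
$$|\zeta(t)|\le e^{(t-t_0)\tilde A}|\zeta(t_0)|+\int_{t_0}^te^{(t-s)\tilde A}\tilde B_1\Delta\tilde C_1|\zeta(s)|\,ds.$$
Iterating this inequality produces the perturbation series for $e^{(t-t_0)M}|\zeta(t_0)|$.

(ii) Invariance along solutions follows by concatenating forcing terms. Let $z$ be admissible at $t_0$, as $z^0$ is at time $0$, and let $v\in\mathbb R^n$. Let $z_\epsilon$ be the solution from $z$ when $v/\epsilon$ is added to $w$ on $[t_0,t_0+\epsilon]$.

By Gronwall's inequality, these solutions are locally bounded, uniformly in $\epsilon$. Hence $z_\epsilon(t_0+\epsilon)\to z+\tilde Bv$ as $\epsilon\to0$. Since $\tilde Cz_\epsilon$ solves (1.1), we also have $\tilde Cz_\epsilon(t_0+\epsilon)\to\tilde Cz+v$. Thus $\tilde C\tilde B=I$. By continuous dependence in both equations, the solution from $z+\tilde Bv$ with forcing $w$ has an output which solves (1.1).

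(iii) By (ii), each solution of (1.1) is the output from the initial state $z^0+\tilde Bx(0)$. Now use (i) and the inequality $p^\top e^{tM}\le e^{-\xi t}p^\top$. ∎

*Proof of Lemma 4.2.* As $\phi$ is bounded, the mean of $DF$ over $[-s,s]^n$ tends to $A_0$ as $s\to\infty$. Hence $A_0\in\mathcal J$.

Every smooth curve $\bar x$ solves (1.1) for some $w$. Differentiating with respect to the initial state shows that the transition matrix of $DF(\bar x(\cdot))$ from $0$ to $t$ has Euclidean norm at most $Ke^{-\mu t}$. By approximation, the same holds for step functions $\bar x$. Therefore
$$\|v\|:=\sup\ e^{\mu(t_1+\dots+t_k)}\big\|e^{t_kDF(x_k)}\cdots e^{t_1DF(x_1)}v\big\|_2$$
is a norm, where the supremum is over all $k$, all $t_i\ge0$ and all $x_i\in\mathbb R^n$.

In this norm $\|e^{tDF(x)}\|\le e^{-\mu t}$, so each $DF(x)$ has logarithmic norm at most $-\mu$. The logarithmic norm is convex and continuous, so the bound holds on all of $\mathcal J$. Coppel's inequality [11, Chapter II] now gives the claim. ∎

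*Proof of (F5).* Let $z_*$ be the solution from $z^0$ with forcing $-F(0)$, so that $\tilde Cz_*=0$. Replace $\tilde f$ by
$$\tilde f_s(t,\eta):=s^{-1}\big(\tilde f(t,\tilde C_1z_*(t)+s\eta)-\tilde f(t,\tilde C_1z_*(t))\big).$$
With initial state zero, this gives a positive realisation of the system with vector field $(F(sx)-F(0))/s$.

Along some sequence $s\to\infty$, the functions $\tilde f_s(\cdot,\eta)$ converge weak\* in $L^\infty$ for all rational $\eta$. By the uniform Lipschitz bound, they then converge for all $\eta$. The limits define a function $\tilde f_\infty$ which satisfies (A2) with the same $\Delta$.

For fixed $w$, the corresponding solutions are bounded and equicontinuous on compact intervals. Any locally uniform limit solves the integral equation for $\tilde f_\infty$, as is seen by approximating that limit by step functions. The outputs converge to the solution of $\dot x=F_\infty(x)+w$ with $x(0)=0$. ∎
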